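# FINITE OPTIMAL SYNTHESIS FOR GENERIC DISCOUNTED CALCULUS OF VARIATIONS PROBLEMS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted infinite-horizon problems with two state variables. The Lagrangian is smooth and autonomous, has a negative definite Hessian in the velocity, and satisfies growth conditions which keep optimal paths bounded. No concavity in the state is assumed, and the discount rate is any positive number. After the addition of a potential from a $C^\infty$ open and dense set, every optimal path converges to one of finitely many hyperbolic steady states or cycles. Moreover, the optimal paths form smooth extremal fields outside a closed set of Hausdorff dimension at most one. The analogous statements hold in every dimension for symmetric problems. In the plane, for a residual set of potentials, the exceptional set consists of points and smooth curves, only finitely many of which meet a given bounded set.

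**AMS Subject Classification.** 49K15, 49L20, 37C20, 91B62.

**Keywords and phrases:** Infinite horizon, extremal fields, turnpikes, Skiba points, generic properties.

## INTRODUCTION

Given $\delta>0$, this paper deals with the problems

$$\text{Maximize } J(x):=\int_0^{+\infty}e^{-\delta t}\big[\ell(x(t),\dot x(t))+f(x(t))\big]\,dt\quad\text{with } x(0)=\eta\in\mathbb R^n .$$

Blot and Hayek [3] extended the method of extremal fields to the infinite horizon in order to treat nonconcave growth models. Their field theorem certifies one extremal against the competitors in a tube whose radius may shrink with time. It leaves open which extremal is the best, where it goes, and whether the best extremals are themselves organized in fields.

We answer these questions for $n=2$, for every $\ell$ satisfying (H1)–(H3) of Section 1, and for generic $f$.

- For $f$ in an open and dense set, there are finitely many optimal steady states and cycles, and they attract all optimal paths. Outside a closed set $Z$ of dimension at most one, the value function is smooth and the optimal paths form Mayer fields (Theorem 1). The same holds in every dimension, with $\dim Z\le n-1$, when $\ell_v(\cdot,0)$ is a gradient.
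- For $f$ in a residual set, $Z$ is a locally finite union of points and smooth curves (Theorem 2).

Peixoto's theorem does not give this. The optimal feedback may be discontinuous and depends nonlocally on $f$, while the extremals form a flow in dimension four. Finite-horizon singularity theory does not give it either, since singularities could accumulate along paths which linger near a steady state. We control them through the second and third variations on unbounded intervals. The critical growth rates for these variations are $\delta/2$ and $\delta/3$.

Sections 1 and 2 contain the framework and the variational tools. Section 3 reviews earlier work. Section 4 lists the first generic conditions, and Section 5 proves Theorem 1. Section 6 treats conjugate points at infinity, and Section 7 proves Theorem 2. The Appendix collects the facts on flows that we use.

## 1. FRAMEWORK AND OPTIMAL PATHS

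We fix $\ell\in C^\infty(\mathbb R^n\times\mathbb R^n)$ with the following properties.

- **(H1)** $\ell_{vv}$ is negative definite.
- **(H2)** There are a smooth vector field $X$ and constants $c_0,C>0$ such that
$$x\cdot X(x)\le C-c_0|x|^2,\qquad \ell(x,X(x))\ge -C,\qquad \ell(x,v)\le C-c_0|v-X(x)|^2 .$$
- **(H3)** For each $R$, we have $|\ell_x|+|\ell_v|\le C_R(1+|v|^2)$ when $|x|\le R$.

The last two conditions only restrict $\ell$ at infinity. We call $\ell$ *symmetric* when $\ell_v(x,0)=D\Phi(x)$ for some function $\Phi$. This is automatic if $n=1$.

The potential $f$ ranges over the Fréchet space $\mathcal F$ of smooth functions which are bounded together with all their derivatives. We put $\ell_f:=\ell+f$. Paths are locally absolutely continuous, and $V=V_f$ is the value function. A path is *optimal* if $J(x)=V(x(0))$. The *Skiba set* $\Sigma$ consists of the states with at least two optimal paths.

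With $H(x,p):=\max_v\{p\cdot v+\ell_f(x,v)\}$ and $p=-\ell_v$, the Euler-Lagrange equation becomes

$$\dot x=H_p,\qquad \dot p=\delta p-H_x. \tag{1}$$

We write $z=(x,p)$ and $\pi z=x$, and we denote the local flow of (1) by $\varphi^t$. The next lemma gathers standard facts.

**Lemma 1.** *Every state has an optimal path, and every optimal path lifts to an orbit of (1). Let $O=O_f$ be the set of initial points of these orbits. Say that $z$ has a past if $z\in\varphi^t(O)$ for some $t>0$.*

(i) *$O$ is forward invariant, and $\{(f,z):z\in O_f\}$ is closed. Locally uniformly in $f$, the orbits of $O$ starting over a bounded set stay in a compact set, and after a bounded time they stay in a fixed compact set.*

(ii) *For $(x,p)\in O$ we have, locally uniformly,*
$$V(y)\ge V(x)+p\cdot(y-x)-C|y-x|^2 .$$
*If $(x,p)$ has a past, then also $V(y)\le V(x)+p\cdot(y-x)+C|y-x|^2$ near $x$, and $(x,p)$ is the only point of $O$ over $x$.*

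(iii) *The payoff of a bounded forward orbit starting at $z$ is $H(z)/\delta$. At every point of $O$ which is not an equilibrium, $\dot x\ne0$.*

*Proof.* By (H2), $V$ is bounded, and Tonelli's theorem gives existence. Tails of optimal paths are optimal, so $\int_t^{t+1}|\dot x-X(x)|^2\le C$ for all $t$. Hence $|x(t)|^2\le e^{-c_0t}|x(0)|^2+C$. Condition (H3) gives the Euler-Lagrange equation, and then a bound for $p$ on $[t,t+1]$ in terms of the bound for $x$.

For the first inequality of (ii), add $(1-s)(y-x)$ to the optimal path for $s\in[0,1]$. For the second, add $(s/t)(y-x)$ to the optimal path which reaches $x$ at time $t$, and continue optimally from $y$. Together the two inequalities determine $p$. Closedness follows from the continuity of $V$ and from $|V_f-V_{f'}|\le\|f-f'\|_\infty/\delta$.

Finally, $\frac d{dt}(e^{-\delta t}H)=-\delta e^{-\delta t}\ell_f$ along (1). If $\dot x=0$ at $z\in O$, then $\delta V(x)=\ell_f(x,0)$. So the constant path is optimal, and $z$ is an equilibrium. □

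Let $\mathcal A=\mathcal A_f$ be the union of the bounded full orbits contained in $O$. It is compact and upper semicontinuous in $f$. Both inequalities of (ii) are uniform on $\mathcal A$. Comparing them at two points $(x,p),(x',p')$ gives $(p-p')\cdot e\le 6C|e|^2$ whenever $|e|=|x-x'|$. Hence **$\mathcal A$ is a Lipschitz graph over $\pi\mathcal A$.**

## 2. NOTIONS ATTACHED TO AN OPTIMAL EXTREMAL

We write $\zeta=(h,k)$ for a solution of the linearization of (1), and we call $h$ a *Jacobi field*. The velocity $\dot z$ is such a solution. Put $\omega(\zeta,\zeta'):=k\cdot h'-k'\cdot h$. For any two solutions,

$$e^{-\delta t}\omega(\zeta(t),\zeta'(t))\ \text{ is constant.} \tag{2}$$

If $h=a(t)\dot x$ on an interval, the linearized equation gives $H_{pp}(k-a\dot p)=\dot a\,\dot x$. Therefore

$$\omega(\zeta,\dot z)=\dot a\;H_{pp}^{-1}\dot x\cdot\dot x. \tag{3}$$

A *critical element* is an equilibrium or a cycle of (1) **contained in $O$**. Its $2n$ *exponents* are the real parts of its eigenvalues or of its Floquet exponents. By (2), they are symmetric about $\delta/2$. So a hyperbolic critical element $c$ has $\dim W^s(c)\le n$, where for a cycle we count the flow direction.

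**Definition 1.** A hyperbolic critical element $c$ is a *turnpike* if $\dim W^s(c)=n$, and a *repeller* if $W^s(c)=c$. It is *persistent* if its continuation lies in $O_{f'}$ for all $f'$ near $f$. When $n=2$, the only other hyperbolic critical elements are the equilibria with $\dim W^s=1$, which we call *saddles*.

A *connection* is an orbit of $\mathcal A$, other than a critical element, which converges to a critical element in each time direction. By Lemma 1(ii), an optimal orbit converging to a critical element projects injectively and avoids the projection of that element, unless it lies in it. We can therefore perturb $f$ near a short arc of its projection without touching the rest of the orbit or its limits.

Let $z(t)$ be a bounded orbit lying in $O$ for $t\in I$, where $I=[t_0,+\infty)$ or $I=\mathbb R$. A function $h$ has *finite energy* if $\int e^{-\delta t}(|h|^2+|\dot h|^2)\,dt<\infty$. For $j=2,3$, set

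$$Q_j(h):=\int_I e^{-\delta t}D^j\ell_f(x,\dot x)[(h,\dot h)]^j\,dt .$$

**Lemma 2.** (i) *$Q_2(h)\le0$ for every $h$ of finite energy which vanishes at the finite end of $I$, if there is one.*

(ii) *Let $h\neq0$ be a Jacobi field of finite energy on a closed interval $I'\subset I$ with nonempty interior, vanishing at the finite ends of $I'$. Then $I'=I$ and $Q_2(h)=0$.*

(iii) *If moreover $|\zeta(t)|=O(e^{\mu t})$ as $t\to+\infty$, with $\mu<\delta/3$, then $Q_3(h)=0$.*

*Proof.* Assertion (i) holds for compactly supported $h$, hence in general by density.

In (ii), extend $h$ by zero. Integration by parts gives $Q_2(h)=0$. So $h$ maximizes $Q_2$ and solves the Jacobi equation on all of $I$. It cannot then vanish on an interval.

In (iii), we may take $\mu>0$. For small $s$, define $T$ by $|s|e^{\mu T}=1$, and let $h_T$ be $h$ cut off on $[T,T+1]$. Then $sh_T$ is bounded in $C^1$. Optimality and Taylor's formula give

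$$0\ge \tfrac12s^2Q_2(h_T)+\tfrac16s^3Q_3(h_T)-Cs^4\int_{I\cap(-\infty,T+1]}e^{-\delta t}|\zeta|^4dt .$$

(When $I=\mathbb R$, we first cut off near $-\infty$ and pass to the limit.) The first term is $O(e^{-\delta T})$, and the last is $O(s^4T+e^{-\delta T})$. Both are $o(|s|^3)$, since $e^{-\delta T}=|s|^{\delta/\mu}$. Also $Q_3(h_T)\to Q_3(h)$. Using both signs of $s$, we obtain $Q_3(h)=0$. □

By (2), the solutions of the adjoint equation are the forms $e^{-\delta t}\omega(\zeta(t),\cdot)$. Replacing $f$ by $f+sg$ adds $(0,-sDg)$ to (1). So the first-order displacement of an orbit, measured by such a form, is

$$\int e^{-\delta t}Dg(x(t))\cdot h(t)\,dt. \tag{4}$$

**Lemma 3.** *Let $\zeta\ne0$ satisfy $\omega(\zeta,\dot z)=0$ along a nonconstant optimal orbit. Given a short arc of its projection, there is $g$, supported arbitrarily near the interior of this arc, such that the integral (4) over the arc is not zero.*

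*Proof.* Suppose that there is none. Functions $g$ vanishing on the arc show that $h=a(t)\dot x$ there. General $g$ then show that $e^{-\delta t}a$ is constant. By (3), $a$ is constant too. Hence $a=0$ and $\zeta=0$. □

## 3. A SHORT SURVEY OF EARLIER RESULTS

In finite horizon, with smooth data, the value function is smooth outside a closed set of codimension one. This goes back to Fleming [12]; see [5, 6]. Myers [21] proved that the cut locus of a point on a closed analytic surface is a finite graph, and Buchner [4] treated generic smooth metrics. Such results need regular boundary data, as Santilli's examples show [24]. In infinite horizon, the terminal datum is the unknown function $V$ itself.

For discounted problems, the field theorem of [3] is local. Agrachev [1] obtained a globally smooth synthesis for mechanical Lagrangians when the discount rate dominates the curvature. Indifference points appear in the work of Skiba [25], and Kiseleva and Wagener [16] developed the bifurcation theory of optimal feedbacks with one state variable.

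With more variables, optimal cycles occur (Benhabib and Nishimura [2]). Colonius and Sieveking [7] proved a theorem of Poincaré-Bendixson type for planar discounted control. Symmetric problems were studied by Magill and Scheinkman [17]. The graph property of $\mathcal A$ belongs to Aubry-Mather theory; see Marò and Sorrentino [19]. In applications, planar models are solved numerically by following stable manifolds and comparing Hamiltonians [13], on the basis of the identity $J=H/\delta$ [20].

For generic dynamics, the model is Peixoto's theorem [22]. Perturbation by potentials is Mañé's point of view [18], and our Section 4 follows the Kupka-Smale scheme, as in [23]. Without discounting, generic hyperbolicity and periodicity of Aubry sets have been obtained in the $C^2$ topology [9, 26]. We know of no earlier generic finiteness theorem for nonconcave discounted problems with two state variables.

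## 4. THE GENERIC CONDITIONS

We consider the following conditions on $f$.

- **(G1)** The equilibria in $O$ are hyperbolic. If $n=2$, none has the eigenvalue $\delta/3$.
- **(G2)** The cycles in $O$ are hyperbolic.
- **(G3)** All critical elements are persistent.
- **(G4)** If $n=2$, no connection goes from a saddle to a saddle.

Each hyperbolic critical element $c$ is given a small isolating neighbourhood $N(c)$, as in (F1) of the Appendix. Every connection from $c$ to $c'$ meets, for some $m\in\mathbb N$, the compact set

$$\{z\in\mathcal A_f\cap\partial N(c):\ \varphi^tz\in N(c)\text{ for }t\le0,\ \ \varphi^tz\in N(c')\text{ for }t\ge m\}. \tag{5}$$

This set is upper semicontinuous in $f$. Lemma A1 reduces genericity on such sets to a local question.

**Proposition 1.** *If $n=2$, or if $\ell$ is symmetric, then (G1)–(G4) hold on a residual subset of $\mathcal F$.*

*Proof.* **Equilibria.** Condition (G1) is open by Lemma 1(i). The equilibria solve $\ell_x(x,0)+\delta\ell_v(x,0)+Df(x)=0$. By Sard's theorem, adding a small linear function, cut off far away, makes those in a large ball nondegenerate, hence finite in number.

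Write an eigenvalue as $\delta/2+\nu$. The characteristic equation is

$$\det\big(\nu^2P+\nu(B^T-B)+S\big)=0,\qquad P=-\ell_{vv},\quad B=\ell_{vx},$$

where $S$ is the sum of $D^2f$ and a symmetric matrix independent of $f$.

In the symmetric case $B=B^T$, so $\nu^2$ is real. This excludes nonzero imaginary eigenvalues.

If $n=2$, the equation reads $\nu^4+a\nu^2+b=0$, where $a$ is affine in $S$ and $b=\det S/\det P$. A nonzero imaginary eigenvalue forces $4b=(a+\delta^2)^2$. This polynomial condition on $S$ is not an identity, because $b$ can be negative. The condition that $\delta/3$ be an eigenvalue is not an identity either. A small change of $D^2f$ at each equilibrium avoids both. So (G1) is dense, and we assume it from now on.

**Cycles.** In the symmetric case,

$$\tfrac d{dt}(H+\delta\Phi)=\delta\,\big(\ell_v(x,0)-\ell_v(x,\dot x)\big)\cdot\dot x>0\quad\text{when }\dot x\neq0, \tag{6}$$

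so there are no cycles.

Let $n=2$. The union of the cycles in $O_f$ of period at most $m$ is compact and upper semicontinuous, since they cannot approach a hyperbolic equilibrium. A cycle of period $T$ has multipliers $1,\ e^{\delta T},\ \rho,\ e^{\delta T}/\rho$. If it is not hyperbolic, we may take $\rho=\pm1$.

Suppose that $\rho=-1$, and let $\zeta$ be an antiperiodic solution. Then $\det(\dot x,h)$ vanishes at some time. So a nonzero bounded solution $\zeta-a\dot z$ is vertical at that time, that is, its component $h$ vanishes. This contradicts Lemma 2(ii).

Thus $\rho=1$, and the Poincaré map $\mathcal P$ has eigenvalues $1,e^{\delta T},e^{\delta T}$. The covector fixed by $D\mathcal P$ extends to a periodic adjoint solution annihilating $\dot z$. By Lemma 3, there is $g$ such that $(z,s)\mapsto\mathcal P_{f'+sg}(z)-z$ is a submersion near the fixed point, for all $f'$ near $f$. By Sard's theorem, for almost every small $s$ the nearby fixed points are nondegenerate, hence hyperbolic. This property is open. The periodic orbits of $\mathcal P$ which stay nearby are fixed points, since they lie on a centre curve on which $\mathcal P$ is increasing. Lemma A1 gives an open dense set on which all cycles in $O$ of period at most $m$ are hyperbolic.

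**Persistence.** On that set, the number of critical elements of period at most $m$, equilibria included, is finite and upper semicontinuous. It is therefore locally constant on an open dense subset. There, all these elements are persistent.

**Connections between saddles.** Near a point of (5), $W^u(c)$ is a hypersurface and $W^s(c')$ is a single orbit. So the connection persists only where one scalar function of $f$ vanishes. The derivative of this function in the direction $g$ is (4), for the adjoint solution which annihilates $TW^u(c)$, and in particular $\dot z$. By Lemma 3, this derivative is not identically zero. The zero set is thus closed and nowhere dense near $f$, and Lemma A1 applies. □

## 5. TURNPIKES AND EXTREMAL FIELDS

**Lemma 4.** *Let $c$ be a persistent critical element.*

(i) *There are no $z\in\mathcal A\setminus c$ and $z'\in c$ with $|\varphi^tz-\varphi^tz'|=o(e^{\delta t/2})$ as $t\to-\infty$.*

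(ii) *Let $c$ be a turnpike, and let $N(c)$ be arbitrarily small. For $f'$ near $f$, every orbit of $O_{f'}$ starting close enough to $c$ stays in $N(c)$, and so lies on the local stable manifold.*

*Proof.* (i) Take $g\ge0$, positive at $\pi z$ and zero near $\pi c$. For small $\varepsilon>0$, the element $c$ is its own continuation for $f+\varepsilon g$, and it remains optimal. Put $x=\pi\varphi^{-T}z$ and $x'=\pi\varphi^{-T}z'$. Following the orbit of $z$, we get

$$V_{f+\varepsilon g}(x)-V_f(x)\ge c_1e^{-\delta T},$$

with $c_1>0$ independent of $T$. The two value functions have the same value and the same costate at $x'$. So Lemma 1(ii) bounds the left side by $C|x-x'|^2=o(e^{-\delta T})$, a contradiction.

(ii) Otherwise there are $f_j\to f$ and $z_j\in O_{f_j}$ tending to $c$ whose orbits leave $N(c)$. Their first exit points accumulate at a point of $\mathcal A\cap W^u(c)$ outside $c$. The positive exponents of a turnpike are at least $\delta$, so this contradicts (i). □

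**Definition 2.** The potential $f$ is *regular* if $\mathcal A_f$ has finitely many chain transitive subsets, each of which is a persistent hyperbolic critical element.

**Proposition 2.** *If $n=2$, or if $\ell$ is symmetric, the regular potentials form an open and dense subset of $\mathcal F$.*

*Proof.* Let $f$ be regular and $f_j\to f$. By (F3), a Hausdorff limit of chain transitive subsets of $\mathcal A_{f_j}$ is a critical element $c$ of $f$. For large $j$, these subsets lie in $N(c)$, so they equal the continuation of $c$. This proves openness.

For density, assume (G1)–(G4), and let $K\subset\mathcal A$ be chain transitive. In the symmetric case, (6) and (F3) show that $K$ is an equilibrium.

Let $n=2$. If $K$ contains a turnpike or a repeller, then it equals that element, by Lemma 4(ii) and (F3). Otherwise all the critical elements in $K$ are saddles. Since $\mathcal A$ is a Lipschitz graph, its orbits project onto orbits of a Lipschitz vector field of the plane. By (F4) and (G4), every limit set of an orbit in $K$ is a saddle. By (G4) again, every orbit in $K$ is constant. So $K$ is one saddle.

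Finally, infinitely many critical elements would accumulate on a chain transitive set. That set would be a hyperbolic critical element, which is isolated. □

Let $f$ be regular. We denote by $\mathcal B$ the set of $z\in O$ which converge to a turnpike. We denote by $\mathcal C$ the set of $z\in\mathcal B$ at which the stable manifold has a nonzero vertical tangent vector. Such a vector gives a bounded Jacobi field which vanishes at time $0$; compare the conjugate point at $+\infty$ in [3, Definition 4]. We set

$$Z:=\Sigma\cup\pi(\mathcal C)\cup\pi(O\setminus\mathcal B),\qquad \Omega:=\mathbb R^n\setminus Z .$$

**Theorem 1.** *Assume (H1)–(H3), and either $n=2$ or $\ell$ symmetric. For $f$ in an open and dense subset of $\mathcal F$, the following hold.*

(i) *There are finitely many optimal steady states and cycles. They are hyperbolic and persistent, and every optimal path converges exponentially to one of them.*

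(ii) *An orbit of (1) starting over $\eta$ is optimal if and only if it converges to one of these elements and has the largest value of $H(\eta,p)$ among the orbits over $\eta$ which do so.*

(iii) *$Z$ is closed and has Hausdorff dimension at most $n-1$.*

(iv) *$V$ is $C^\infty$ on $\Omega$. The optimal path from $\eta\in\Omega$ is unique, stays in $\Omega$, solves $\dot x=u(x):=H_p(x,DV(x))$, and converges to a turnpike. It is embedded in a Mayer field of globally optimal paths.*

*Proof.* Take $f$ regular. Limit sets are chain transitive, which gives (i). Assertion (ii) then follows from Lemma 1(iii).

By Lemma 4(ii), $\mathcal B$ is open in $O$. Moreover, near each point of $\mathcal B$, the set $O$ lies in one embedded $n$-dimensional piece of a stable manifold. We call this piece a *sheet*.

Let $x\in\Omega$, and let $z$ be the point of $O$ over $x$. The sheet of $z$ is a smooth graph near $z$. By Lemma 1(i), it contains all the points of $O$ over states near $x$. These states therefore belong to $\Omega$, and $V=H/\delta$ is smooth there. So $Z$ is closed.

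If $z\in\mathcal B$ and $t>0$, then $\pi\varphi^tz\in\Omega$, by Lemmas 1(ii) and 2(ii). The flow of $u$, started on a small ball, is thus a field of optimal extremals defined for all positive times. It is a Mayer field because $-\ell_v(x,u(x))=DV(x)$. This proves (iv).

It remains to estimate the dimension. The set $\pi(O\setminus\mathcal B)$ is covered by projections of stable manifolds of dimension at most $n-1$. The function $V$ is locally semiconvex and is not differentiable on $\Sigma$, so $\Sigma$ is countably $(n-1)$-rectifiable [6]. Finally, $\pi(\mathcal C)$ consists of critical values of $C^\infty$ maps between $n$-manifolds, and these have dimension at most $n-1$ [11, 3.4.3]. □

Lemma 4(ii) is uniform in $f$. The same argument therefore shows that, near a point of $\Omega$, the function $V_{f'}$ is smooth in $x$ and in finitely many parameters of $f'$, and depends continuously on $f'$ with all its derivatives.

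## 6. CONJUGATE POINTS AT INFINITY

From now on $n=2$ and $f$ is regular. Our aim is to show that, generically, $\mathcal C$ has no accumulation point.

**Lemma 5.** *No critical element has the exponent $\delta/2$.*

*Proof.* Otherwise there is a complex eigensolution or Floquet solution $\zeta$ with $e^{-\delta t/2}|\zeta|$ periodic. Let $h^\perp$ be the component of $h$ normal to $\pi c$; for an equilibrium, $h^\perp=h$. Then $h^\perp\not\equiv0$. Indeed, on a cycle, (2) gives $\omega(\zeta,\dot z)=0$. If $h^\perp\equiv0$, then (3) makes $\zeta$ a constant multiple of $\dot z$, which is bounded.

Cut $h$ off near the ends of $[0,T]$. The Hermitian form $Q_2$ stays bounded on these functions as $T\to\infty$. Now add $\varepsilon\operatorname{dist}(x,\pi c)^2$ to $f$ near $\pi c$. By persistence, $c$ remains optimal. But $Q_2$ increases by at least $c_1\varepsilon T$ for large $T$, contrary to Lemma 2(i). □

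In particular, the eigenvalues of a saddle are real. We write them as

$$-\sigma<0<\mu<\delta-\mu<\delta+\sigma .$$

For $z\in O$, let $E(z)$ be the space of initial values of the solutions with $e^{-\delta t/2}|\zeta(t)|$ bounded for $t\ge0$. For $z\in\mathcal A$, or $z$ on an unstable manifold, define $F(z)$ in the same way with $t\le0$.

By (F2) and (2), these spaces are Lagrangian planes. By Lemma 2(ii), $E$ is transverse to the vertical at points with a past, and so is $F$ on $\mathcal A$. On $\mathcal B$, the plane $E$ is tangent to the sheet. Finally,

$$\dot z\in E(z),\qquad\text{and}\qquad \dot z\notin F(z)\ \text{ along every connection.} \tag{7}$$

The second assertion is clear if the connection leaves a cycle. If it leaves an equilibrium, it follows from Lemma 4(i).

We consider three more conditions.

- **(G5)** $E\cap F=\{0\}$ on $\mathcal A$.
- **(G6)** Every point of $\mathcal C$ is isolated in $\mathcal C$.
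- **(G7)** If $c$ is a saddle with $3\mu<\delta$, then $E$ is transverse to the vertical on $O\cap W^s(c)$. If $c$ is a saddle with $3\mu>\delta$, then $Q_3(\dot x)\ne0$ on every connection from $c$ to a turnpike.

The last integral converges because $|\dot z|=O(e^{\mu t})$ as $t\to-\infty$.

**Proposition 3.** *Conditions (G5)–(G7) hold on a residual subset of $\mathcal F$.*

*Proof.* We apply Lemma A1 to the sets (5) and to the sets
$$\{z\in O_f:\ |z|\le m,\ \varphi^tz\in N(c)\text{ for }t\ge m\}.$$
On the critical elements, (G5) follows from Lemma 5.

**Step 1: orbits converging to a turnpike.** We treat three cases together.

- (a) $z_0=\varphi^1z$ with $z\in\mathcal C$. In this case only, $F$ denotes the image of the vertical by $D\varphi^1$.
- (b) $z_0$ lies on a connection from a repeller to a turnpike.
- (c) $z_0$ lies on a connection from a saddle $c$ to a turnpike. Near $z_0$, write $W^u(c)=\{G=0\}$ with $dG\neq0$, and extend $F$ smoothly off this hypersurface.

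In each case $x_0:=\pi z_0\in\Omega$, the plane $F(z_0)$ is transverse to the vertical, and it does not contain $\dot z$. In case (a), this comes from Lemmas 2(ii) and 1(iii).

At $(x,DV(x))$, the planes $E$ and $F$ are the graphs of symmetric matrices $D^2V(x)$ and $M(x)$. Set $\Delta:=\det(D^2V-M)$. If $\Delta(x_0)\ne0$, there is nothing to prove near $z_0$. Otherwise the kernel at $x_0$ is a line, which is not parallel to $\dot x$.

Let $e(x)$ be a smooth unit eigenvector for the eigenvalue near zero. Let $h$ be the broken Jacobi field with $h(0)=e(x)$ which follows $E$ for $t\ge0$ and $F$ for $t\le0$. In case (a), we stop it at $t=-1$. Put $\Gamma(x):=Q_3(h)$. By (F2), the functions $\Delta$ and $\Gamma$ are $C^1$ in $x$ and in parameters, continuously with respect to $f$.

Define $\Psi:=(\Delta,\Gamma)$ in cases (a) and (b), and $\Psi:=(G(x,DV(x)),\Delta)$ in case (c). By Lemma 2(iii), each nearby point of $\mathcal C$ in case (a), and each nearby connection violating (G5) in cases (b) and (c), gives a zero of $\Psi$.

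Take coordinates $(t,\theta)$ centred at $x_0$ in which $u=\partial_t$. For $0\le j\le3$, let $g_j=\chi(t)\theta^j$, cut off in $\theta$. Here $\chi\ge0$ is a nonzero bump supported in a short interval of positive $t$. These perturbations do not affect $F$ or $G$ near $z_0$.

Let $w_j(x)$ be the discounted integral of $g_j$ along the optimal path from $x$. We have $V_{f+sg_j}\ge V_f+sw_j$, with equality at $s=0$. Hence, near $x_0$,

$$\partial_sV_{f+sg_j}\big|_{s=0}=w_j=a\,e^{\delta t}\theta^j,\qquad a>0. \tag{8}$$

For the potential $f+\sum s_jg_j$, we obtain the following at $x=x_0$ and $s=0$.

- The parameter $s_2$ leaves $DV$ unchanged and moves $D^2V$ by $2a\,d\theta\otimes d\theta$. Since $d\theta(e)\neq0$, we get $\partial_{s_2}\Delta\ne0$ and $\partial_{s_2}G=0$.
- The parameter $s_3$ leaves the orbit and its Jacobi fields unchanged. So $\partial_{s_3}\Delta=0$ and $\partial_{s_3}\Gamma=6a\,d\theta(e)^3\ne0$.
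- The covectors $Dw_0$ and $Dw_1$ span the plane. Also $G_p\neq0$, since $\ker dG$ contains $F$. So $\partial_{s_0}G$ or $\partial_{s_1}G$ is nonzero.

Thus $(x,s)\mapsto\Psi$ is a submersion near $(x_0,0)$, and it remains one for potentials near $f$. Restrict $x$ to a small closed disc in case (a), and to a small closed segment transverse to $u$ in cases (b) and (c). By Sard's theorem, $0$ is a regular value of this restriction for an open dense set of potentials near $f$. The zeros are then isolated in case (a), and absent in cases (b) and (c).

**Step 2: connections ending at a saddle.** Locally there is only one candidate orbit, a branch of the stable manifold. The set of potentials for which it is a connection violating (G5) is closed. We show that this set has empty interior.

Let $\theta$ be a coordinate vanishing on a short arc of the projected connection, and let $\chi\ge0$ be a bump there. Subtract $\varepsilon\chi\theta^2$ from the potential. The connection stays optimal. For $\zeta\in E\cap F$ in the new problem, Lemma 2 gives

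$$0=Q_2^{\rm new}(h)=Q_2^{\rm old}(h)-2\varepsilon\int e^{-\delta t}\chi\,d\theta(h)^2\,dt,\qquad Q_2^{\rm old}(h)\le0 .$$

So $h$ is parallel to $\dot x$ at some time. Since $E$ is a graph containing $\dot z$, we get $\zeta\in\mathbb R\dot z$. By (7), $\zeta=0$. This completes (G5) and (G6).

**Step 3: saddles with $3\mu<\delta$.** Failure of (G7) is again a closed condition on each compact piece. Suppose that $E(z)$ contains a vertical vector $\zeta\ne0$, with $z\in O\cap W^s(c)$. Then $|\zeta(t)|=O(e^{\mu t})$, so $Q_3(h)=0$. For $t>0$, the field $h$ is not parallel to $\dot x$, because $E$ is a graph and $\zeta\notin\mathbb R\dot z$.

Add $s\chi\theta^3$ near a later arc. The orbit and $E$ are unchanged, but $Q_3(h)\neq0$ for $s\neq0$. So $z$ and the earlier points of its orbit are no longer in $O$. At the later points, $E$ is still transverse to the vertical.

**Step 4: saddles with $3\mu>\delta$.** By Step 1, we may assume (G5) on the connection. Differentiating $p=-\ell_v$ and $\dot p-\delta p=-(\ell_f)_x$ twice, we find

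$$\tfrac d{dt}\big(e^{-\delta t}\omega(\ddot z,\dot z)\big)=-e^{-\delta t}D^3\ell_f[(\dot x,\ddot x)]^3 .$$

So on a connection, $Q_3(\dot x)$ equals

$$\kappa(z):=\lim_{t\to-\infty}e^{-\delta t}\omega(\ddot z,\dot z)=\omega(\ddot z,\dot z)\big|_{t=0}+\int_{-\infty}^0e^{-\delta t}D^3\ell_f[(\dot x,\ddot x)]^3\,dt .$$

Tangent solutions along $W^u(c)$ are $O(e^{\mu t})$ as $t\to-\infty$. By dominated convergence, $\kappa$ is $C^1$ on $W^u(c)$ and continuous in $f$. We only have to move the connection off the zero set of $\kappa$.

Suppose that $\kappa(z_0)=0$, and let $\zeta\in F(z_0)$. As $t\to-\infty$, the vectors $e^{-\mu t}\dot z$ and $e^{-(\delta-\mu)t}\zeta$ converge to vectors in the eigenspaces of $\mu$ and $\delta-\mu$ [14, Chap. X]. With (2), this gives

$$D\kappa(z_0)\zeta=\lim_{t\to-\infty}e^{-\delta t}\big[\omega(\ddot\zeta,\dot z)+\omega(\ddot z,\dot\zeta)\big]=(\delta-\mu)(\delta-2\mu)\,\omega(\zeta,\dot z). \tag{9}$$

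Since $\kappa\circ\varphi^t=e^{\delta t}\kappa$, we also have $D\kappa(z_0)\dot z=0$. So (9) holds on all of $T_{z_0}W^u(c)=F\oplus\mathbb R\dot z$.

Now use the potential $f+sg_0$. Near $z_0$, the manifold $W^u(c)$ and the function $\kappa$ are unchanged. By (G5), $W^u(c)$ meets the sheet transversally. So the intersection continues through a smooth curve of points $z_s$. Its derivative $\zeta$ at $s=0$ satisfies $\zeta-(0,Dw_0)\in E$. As $E$ is Lagrangian and contains $\dot z$, formula (8) gives
$$\omega(\zeta,\dot z)=Dw_0\cdot\dot x=a\delta\ne0 .$$
By (9), $\kappa(z_s)\ne0$ for small $s\ne0$. □

**Proposition 4.** *Under (G1)–(G7), every bounded subset of $\mathcal C$ is finite.*

*Proof.* We first show that $E$ is continuous on $O$. On compact subsets of $O$, we have

$$e^{-\delta t/2}|\zeta(t)|\le C|\zeta(0)|\qquad(t\ge0,\ \zeta(0)\in E).$$

Otherwise, normalize a sequence of such solutions at the times where the left side is largest. These times tend to infinity, and a limit gives a nonzero vector of $E\cap F$ over $\mathcal A$, contrary to (G5). The estimate shows that the graph of $E$ is closed. Its dimension is constant, so $E$ is continuous.

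Suppose that distinct points $z_j\in\mathcal C$ converge to $z$. Take vertical unit vectors $\zeta_j\in E(z_j)$. Along a subsequence, they converge to a vertical vector $\zeta\in E(z)$. By (G6), $z\notin\mathcal B$. By Lemma 2(ii), $z$ has no past, so it does not lie on a critical element. Hence $z$ converges to a saddle $c$. By (G1) and (G7), we have $3\mu>\delta$. Also $\zeta\notin\mathbb R\dot z$, since $\dot x\neq0$.

Fix $\mu'\in(\delta/3,\mu)$, and take $N(c)$ small. On $O\cap N(c)$, the plane $E$ is close to $E(c)$. So the eigencoordinates $\xi=(\xi_s,\xi_u)$ in $E(c)$ of a solution lying in $E$ satisfy

$$\dot\xi=\operatorname{diag}(-\sigma,\mu)\,\xi+O(\varepsilon)|\xi|,$$

with $\varepsilon$ as small as we wish. The cone $|\xi_u|>|\xi_s|$ is forward invariant, and $|\xi_u|$ grows in it at a rate at least $\mu'$. Along the orbit of $z$, a solution which never enters the cone decays, so it is a multiple of $\dot z$. Therefore $\zeta(t_1)$ is in the cone at some time $t_1$ after which this orbit stays in the interior of $N(c)$. For large $j$, the vector $\zeta_j(t_1)$ is in the cone too.

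Let $T_j\to\infty$ be the first time after $t_1$ at which the orbit of $z_j$ reaches $\partial N(c)$. Then

$$|\zeta_j(t)|\le Ce^{\mu'(t-T_j)}|\zeta_j(T_j)|\qquad(0\le t\le T_j). \tag{10}$$

Along a subsequence, $\varphi^{T_j}z_j$ converges to a point $z^+$ on a connection leaving $c$. By (G4), this connection ends at a turnpike. So $|\zeta_j(t)|\le C|\zeta_j(T_j)|$ for $t\ge T_j$.

By (10), the unit vectors $\zeta_j(T_j)/|\zeta_j(T_j)|$ accumulate in $E(z^+)\cap TW^u(c)$. By (G5), this intersection is $\mathbb R\dot z^+$. Since $3\mu'>\delta$, dominated convergence gives, along a subsequence,

$$e^{\delta T_j}|\zeta_j(T_j)|^{-3}\,Q_3(h_j)\longrightarrow b^3\,Q_3(\dot x^+),\qquad b\ne0 .$$

The left side is zero by Lemma 2(iii). The right side is not, by (G7). □

## 7. FINITENESS OF THE SYNTHESIS

**Theorem 2.** *Assume (H1)–(H3) and $n=2$. For $f$ in a residual subset of $\mathcal F$, the conclusions of Theorem 1 hold, and $Z$ is a disjoint union of points and connected smooth curves, only finitely many of which meet any given bounded set. Each curve is of one of three kinds:*

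- *a repelling optimal cycle;*
- *an optimal trajectory converging to a saddle;*
- *a curve of states from which exactly two optimal paths start.*

*Proof.* Assume (G1)–(G7). The set $\pi(O\setminus\mathcal B)$ consists of the repellers, the saddles, and at most two trajectories for each saddle, with their initial points if they have any. The set $\pi(\mathcal C)$ is locally finite by Proposition 4. It remains to study

$$\Sigma':=\Sigma\setminus\big(\pi(\mathcal C)\cup\pi(O\setminus\mathcal B)\big).$$

We adapt the classical tree argument for cut loci [21].

**Local structure.** Over $x\in\Sigma'$, each point of $O$ lies on a sheet which is a graph. So these points are finite in number, and near $x$ we have $V=\max(V_1,\dots,V_r)$, with $r\ge2$ and smooth $V_i$.

The gradients $DV_i(x)$ are distinct points of the strictly convex curve $H(x,\cdot)=\delta V(x)$. If $r=2$, then $\Sigma$ is near $x$ the smooth curve $\{V_1=V_2\}$. If $r\geq3$, the gradients are the vertices of a convex polygon. Near the outer normal direction to an edge, exactly two of the $V_i$ compete, and in every other direction one of them dominates. So $\Sigma$ consists near $x$ of $r$ arcs issued from $x$.

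Let $\Sigma_2$ be the smooth one-dimensional manifold on which $r=2$. If the theorem fails, there is a bounded infinite set $Y\subset\Sigma'$, no two points of which lie in the same component of $\Sigma_2$.

**Chords.** Surround the projected turnpikes by disjoint forward invariant neighbourhoods in $\Omega$, bounded by smooth closed curves transverse to $u$. Let $\Theta$ be the union of these curves.

For each $y\in Y$, follow two optimal paths from $y$ until they reach $\Theta$. They form a simple arc, which we call the *chord* with *apex* $y$. By Lemma 1(ii), the chords are pairwise disjoint. Apart from their apexes, they lie in $\Omega$.

Take a large closed disc whose interior contains the chords, the chosen neighbourhoods and the projected critical elements. Remove from it the interiors of these neighbourhoods. On the resulting compact surface, mark the points of $\pi(\mathcal C)$ and one point of each saddle and repeller. There are finitely many marked points, and none lies on a chord.

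**Claim.** *Let $R$ be a closed disc in this surface, without marked points, bounded by one or two chords and by arcs of $\Theta$. Then there are two chords, and $\Sigma\cap R$ is a simple arc joining their apexes, whose other points lie in $\Sigma_2$.*

No optimal path from the interior of $R$ meets one of the bounding chords. Also $R$ meets no critical element, since it would then contain that element and its marked point. So every optimal path from the interior of $R$ reaches $\Theta$. It follows that $Z\cap R=\Sigma'\cap R$. This compact set is a finite graph, by the local structure.

The graph has no loop, since optimal paths starting inside a loop could never reach $\Theta$. Its points in the interior of $R$ have degree at least two. It meets $\partial R$ only at the apexes.

Now follow backward the optimal orbit through an interior point of an arc of $\Theta\cap R$. As long as it remains in $O$, it stays over $R$. It cannot do so for ever, since its $\alpha$-limit set would be a critical element over $R$. So it has an earliest point in $O$. That point does not lie over the open set $\Omega$, hence it lies over $\Sigma\cap R$.

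There are infinitely many such orbits, and each apex carries only finitely many. The graph therefore has a point in the interior of $R$, and so contains a nontrivial tree. Such a tree has at least two leaves, and every leaf is an apex. This proves the Claim.

By the Claim, no chord cuts off an unmarked half-disc. By an Euler characteristic count, disjoint arcs with this property on a compact surface with finitely many marked points fall into finitely many classes of parallel arcs. So two chords bound an unmarked strip which contains two further chords. By the Claim, the apexes of the latter lie in the same component of $\Sigma_2$. This contradicts the choice of $Y$. □

**Remark.** Genericity cannot be dropped. For $\ell=-|v-X(x)|^2$ and $f=0$, the optimal paths are the orbits of $X$, which may have a continuum of cycles. The same example shows that the Poincaré-Bendixson step has no counterpart for general $\ell$ when $n\ge3$. We do not claim that the curves of Theorem 2 have finite length, nor that the syntheses of nearby problems are topologically equivalent.

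## 8. APPENDIX: FACTS ON FLOWS AND GENERICITY

**(F1) Invariant manifolds** [14, 15]. A hyperbolic equilibrium or cycle $c$ has arbitrarily small compact neighbourhoods $N(c)$ with the following property. For $f'$ near $f$, an orbit which stays in $N(c)$ for all $t\ge0$ (respectively $t\le0$) lies on the local stable (respectively unstable) manifold of the continuation of $c$. It converges exponentially, with asymptotic phase. These manifolds are smooth, depend smoothly on finitely many parameters, and depend continuously on $f'$. Their tangent vectors are those whose linearized orbits are bounded in the corresponding time direction.

**(F2) Dichotomies** [10, 15]. Suppose that $c$ has no exponent $\delta/2$. Then the spaces $E$ on $W^s(c)$ and $F$ on $W^u(c)$ have dimension $n$. Their solutions, multiplied by $e^{-\delta t/2}$, decay exponentially in the corresponding time direction. On compact pieces of these manifolds, they depend continuously on the point and on $f$.

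The backward flow on $W^u(c)$ has no exponential growth. So the $C^r$ section theorem makes $F$ a smooth subbundle of $TW^u(c)$, continuous in $f$ with its derivatives. Consider backward orbits on $W^u(c)$ with their solutions in $F$, or forward orbits on the stable manifold of a turnpike with their solutions in $E$. Differentiating them with respect to the initial point or to parameters costs at most a factor $C_\varepsilon e^{\varepsilon|t|}$, for any $\varepsilon>0$.

**(F3) Chain transitivity** [8]. A nonempty compact invariant set is *chain transitive* if any two of its points are joined inside it by arbitrarily fine pseudo-orbits. Limit sets of bounded orbits are chain transitive. So are Hausdorff limits of chain transitive sets of converging flows. A chain transitive set is connected and contains no proper attractor or repeller. If a continuous function increases strictly along its nonconstant orbits, and it contains finitely many equilibria, then it is one equilibrium.

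**(F4) Poincaré-Bendixson theorem** [14, Chap. VII]. Let a compact limit set of a Lipschitz planar vector field contain finitely many equilibria. Then it is an equilibrium or a cycle, or else it contains a nonconstant orbit joining two equilibria, which may coincide.

**Lemma A1.** *Let $K_f$ be a compact set, upper semicontinuous for $f$ in an open set $\mathcal U\subset\mathcal F$. Suppose that each pair $(f,z)$ with $z\in K_f$ has a neighbourhood $\mathcal V\times N$ such that a given property holds at all points of $K_{f'}\cap N$, for $f'$ in an open dense subset of $\mathcal V$. Then the property holds on all of $K_f$, for $f$ in an open dense subset of $\mathcal U$.*

*Proof.* Given $f$, cover $K_f$ by finitely many such open sets $N$. They cover $K_{f'}$ for $f'$ near $f$. Intersect the corresponding open dense sets, and take the union over $f$. □

When this lemma is applied for each $m$ near a given potential, we pass to a global statement by the Banach category theorem: a set which is residual near every point of an open dense set is residual.
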